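\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Dynamic Treatment Regime Estimation When Adherence Rates Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dynamic treatment regime (DTR) selects a treatment at each of several stages from a patient's accumulated history. When patients depart from their prescriptions, the modified G-estimator of Spicker, Wallace and Yi recovers the optimal DTR if the adherence probabilities are known, or are correctly modelled using auxiliary data. We remove this requirement for studies that record both the prescription and an error-prone report of the treatment taken. True treatments are never observed. The prescription, adherence and reporting probabilities are unknown, nonparametric, and may all depend on earlier true treatments. For any number of stages, we show that the optimal DTR is identified and consistently estimable, even when the adherence rates are not identified. We then construct a G-estimating function whose bias is quadratic in the error of a fit to the observed data, with no separation or margin condition. Under non-exceptional laws, a fit converging faster than $n^{-1/4}$ gives root-$n$ asymptotically normal contrast estimators, although the adherence rates may be estimable only at an arbitrarily slow polynomial rate. The construction weights future treatments equally, and we show by example that every other constant weighting can lose the root-$n$ rate.
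\end{abstract}

\section{Introduction}
The care of a chronic illness involves a series of decisions, each made in light of how the patient has responded so far. A dynamic treatment regime (DTR) specifies a rule for each decision, and an \emph{optimal DTR} maximizes the mean outcome \citep{Murphy}. G-estimation finds the optimal DTR by estimating, from the last stage to the first, the contrast between the available treatments \citep{Robins}. It presumes that the analyst knows which treatments were taken. Under \emph{nonadherence} this information is missing.

Spicker, Wallace and Yi \citep{SWY} adapted G-estimation to this setting. Their Theorem~1 gives consistency when the prescription and adherence probabilities are known, two conditional independence restrictions hold, and the expected contrast given the recorded history is correctly specified. Their Theorem~2 gives asymptotic normality, and allows the probabilities to be estimated through parametric models. The adherence model must be correct, and fitting it calls for auxiliary data, typically a validation sample in which true treatments are seen. They leave two problems open: relaxing these requirements, and using prescribed and reported treatments together. We use the second to address the first.

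For a single decision, it is well known that two imperfect indicators can replace validation data \citep{Mahajan,Lewbel,Hu}. The closest work is that of Zhou and Tchetgen Tchetgen \citep{ZT}, who develop multiply robust and efficient estimators for the effect of one hidden treatment. They assume that the treatment is relevant to the outcome, and rely on convergence rates for nuisance functions that involve the hidden treatment. In sequential problems, Bian, Zhou and Cui \citep{BZC} study off-policy evaluation with hidden actions, and Schur \citep{Schur} studies the identification of latent actions in Markov environments. Wang, Chan and Gao \citep{WCG} estimate principal effects under time-varying nonadherence when uptake is measured.

Two obstacles separate these results from optimal DTR estimation. First, a single-stage method cannot be applied one stage at a time, because the prescription, the report and the outcome all depend on earlier treatments that are also hidden. Second, misclassification rates are weakly identified where the treatment effect is small \citep{DG}. Such regions are to be expected, since tailoring is useful precisely when the contrast changes sign. They can be downweighted at the stage under analysis. They cannot be downweighted at later stages, because the value of an early treatment is an average over every history to which it may lead.

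We overcome both obstacles. Theorem~\ref{thm:cons} gives consistency with no model for adherence, prescription or reporting, and no relevance assumption on the outcome. Our main results, Theorems~\ref{thm:bias} and~\ref{thm:normal}, give a G-estimator that is root-$n$ asymptotically normal under a rate condition on the observed-data density alone. The errors due to weakly identified future adherence cancel when future treatments receive equal weights. Theorem~\ref{thm:sharp} shows that this cancellation fails for the weights implicit in standard G-estimation and in inverse probability weighting. Relative to \citep{SWY}, the main costs are the second indicator and an exclusion restriction on distributions instead of means. Proposition~\ref{prop:both} shows that one indicator cannot suffice when its error rates are unknown.

\section{Methodology}
\subsection{Optimal Dynamic Treatment Regime Estimation}
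There are $K$ stages. At stage $j$, covariates $X_j$ are measured and a treatment $A_j\in\{0,1\}$ is taken. The outcome $Y=X_{K+1}$ is bounded, and scaled to lie in $[0,1]$. Bars denote histories, so that $\bar X_j=(X_1,\dots,X_j)$, and $H_j=(\bar X_j,\bar A_{j-1})$. Starting from $V_{K+1}=Y$, define
\[
Q_j(H_j,A_j)=E[V_{j+1}\mid H_j,A_j]=\nu_j(H_j)+A_jC_j(H_j),\qquad V_j=\nu_j+C_j^+,
\]
where $u^+=\max(u,0)$. We call $C_j$ the \emph{contrast} and $\nu_j$ the \emph{treatment-free function}. As in \citep{SWY}, we assume stable unit treatment values, positivity, and no unmeasured confounding of the true treatments. The value $V(d)$ of a regime $d$ is then given by the g-formula, and it is maximized by $d_j^{\mathrm{opt}}=\ind\{C_j>0\}$. A law is \emph{non-exceptional} if $\pr\{C_j(H_j)=0\}=0$ for every $j$.

Each coordinate of $X_j$ is discrete or continuous. Densities are taken with respect to a fixed probability measure $\rho_j$, equivalent to the corresponding product of counting and Lebesgue measures on the range of $X_j$. Let $\rho=\rho_1\otimes\dots\otimes\rho_{K+1}$, and let $\|\cdot\|_r$ be the $L^r(\rho)$ norm.

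\subsection{Nonadherence in Dynamic Treatment Regimes}
Let $A_j^*\in\{0,1\}$ be the prescribed treatment and $A_j^{**}\in\{0,1\}$ the reported treatment. We observe $n$ independent copies of $O=(\bar X_K,\bar A_K^*,\bar A_K^{**},Y)$. Fix a small constant $c\in(0,1/2)$.

\begin{condition}\label{c:struct}
The variables arise in the order $X_1,(A_1^*,A_1),A_1^{**},X_2,\dots,X_{K+1}$, and $X_1$ has density $f_0$. Conditionally on all preceding variables,
\begin{enumerate}
\item[(i)] $(A_j^*,A_j)$ has mass function $g_j(\cdot,\cdot\mid\bar X_j,\bar A_{j-1}^*,\bar A_{j-1})$;
\item[(ii)] $A_j^{**}$ is Bernoulli with mean $\omega_j(\bar X_j,\bar A_j)$;
\item[(iii)] $X_{j+1}$ has density $f_j(\cdot\mid\bar X_j,\bar A_j)$.
\end{enumerate}
\end{condition}

Part (i) allows adherence to persist over time, and allows prescribers to react to past adherence that the analyst does not see. These are the circumstances in which Conditions~3.2 and~3.3 of \citep{SWY} can fail, and we assume neither of those conditions. Part (iii) is the distributional version of their Condition~3.1. Part (ii) says that the report reflects the treatments taken, and not the prescriptions themselves. Reports also do not feed back into care. A drug assay analyzed after the study is a natural example, and (ii) allows such an assay to be affected by earlier doses.

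For $a,z,w\in\{0,1\}^k$, define $2^k\times2^k$ matrices, which are functions of $\bar x_k$, by
\[
G_k(z,a)=\prod_{j\le k}g_j(z_j,a_j\mid\bar z_{j-1},\bar a_{j-1}),\qquad
R_k(a,w)=\prod_{j\le k}\omega_j(\bar a_j)^{w_j}\{1-\omega_j(\bar a_j)\}^{1-w_j}.
\]
Here and below we suppress covariate arguments.

\begin{condition}\label{c:rank}
For every $k$ and all covariate values, (i) $G_k$ is invertible, and the entries of $G_k^{-1}$ are at most $1/c$ in absolute value; (ii) $\omega_k(\bar a_{k-1},1)\ge1/2+c$ and $\omega_k(\bar a_{k-1},0)\le1/2-c$.
\end{condition}

Part (ii) asks that the sensitivity and specificity of the report exceed one half. Part (i) asks that prescriptions influence treatment. Suppose, for instance, that the $g_j$ are all free of $\bar a_{j-1}$, or all free of $\bar z_{j-1}$. Then each entry of $G_k^{-1}$ is a product of entries of the $2\times2$ inverses $g_j^{-1}$. In that case (i) holds for some $c$ if the prescription probabilities are bounded away from $0$ and $1$, and the effect of prescription on uptake is bounded away from $0$.

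Let $\M$ be the set of laws satisfying Conditions~\ref{c:struct} and~\ref{c:rank}. For inference we use the subset $\M_+$ that also satisfies an overlap condition.

\begin{condition}\label{c:overlap}
We have $f_k\le1/c$ for $0\le k\le K$, and $f_k\ge c$ for $0\le k<K$.
\end{condition}

A superscript $a$ indicates evaluation at the treatment sequence $a$, of which only the relevant initial segment is used. Thus $f_k^a=f_k(x_{k+1}\mid\bar x_k,\bar a_k)$, and $\mu_k^a=f_0f_1^a\cdots f_{k-1}^a$ is the density of $\bar X_k$ when treatment is set to $a$. By Condition~\ref{c:struct}, the density of $(\bar X_{k+1},\bar A_k^*,\bar A_k^{**})$, arranged as a matrix in $(z,w)$, is
\begin{equation}\label{eq:factor}
p_k=G_k\diag(\mu_k^af_k^a)R_k .
\end{equation}
In particular, $p=p_K$ is the density of $O$. For a second law $\wh P$, hats denote the corresponding quantities, and we set
\[
\eps_r=\Big\{\sum_{z,w}\|p(z,w)-\wh p(z,w)\|_r^r\Big\}^{1/r},\qquad r=1,2.
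\]
These distances compare only the distributions of the observed data. They can vanish when $P$ and $\wh P$ have very different adherence rates. Expectations are under the true law $P$, with $\wh P$ held fixed. The letter $L$ denotes a constant, not always the same, that depends only on $K$, $c$, and the dimension of and bounds on the contrast model.

\section{G-Estimation with Unknown Adherence}
\subsection{Identification and Consistency}
If treatment has no effect, the covariates and outcome cannot reveal whether a disagreement between $A_j^*$ and $A_j^{**}$ is due to nonadherence or to misreporting. The adherence rates are therefore not identified in $\M$. Nevertheless, every law that reproduces the observed data has the correct contrasts.

\begin{theorem}\label{thm:cons}
Let $P\in\M$.
\begin{enumerate}
\item[(a)] For every $\wh P\in\M$, the regime $\wh d_j=\ind\{\wh C_j>0\}$ satisfies
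\[
\sum_{j=1}^KE|\wh C_j(H_j)-C_j(H_j)|+V(d^{\mathrm{opt}})-V(\wh d)\le L\eps_1 .
\]
\item[(b)] There is an estimator $\wh P\in\M$, based only on $O_1,\dots,O_n$, for which $\eps_1\to0$ in probability under every $P\in\M$.
\item[(c)] Let $C_j(\cdot;\psi')$ be uniformly bounded, and continuous in $\psi'$ on a compact set. Suppose that $C_j(H_j;\psi')=C_j(H_j)$ almost surely if and only if $\psi'=\psi_j$. With $\wh P$ as in (b), any minimizer of $\sum_a\|\wh\mu_j^a\{\wh C_j^a-C_j^a(\psi')\}\|_1$ is consistent for $\psi_j$.
\end{enumerate}
\end{theorem}

The theorem includes exceptional laws, and contrasts that depend on past true treatments. Its proof starts from the factorization \eqref{eq:factor}, as in \citep{Hu}, but does not recover eigenvectors. In this respect it is in the spirit of the Bauer--Fike theorem \citep{BF}.

\subsection{Modified G-Estimation}
The guarantee in Theorem~\ref{thm:cons} is only as fast as the density estimate. To reach the root-$n$ rate, suppose from now on that $C_j(H_j)=\lambda_j(H_j)^\intercal\psi_j$. The feature vectors $\lambda_j$ are known and bounded, and may involve past true treatments. Write $\Psi=(\psi_1,\dots,\psi_K)$.

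Given a fitted law $\wh P$ and a candidate value $\Psi'$, define for $a\in\{0,1\}^k$ the residuals
\begin{align*}
\wh\delta_k^a(\Psi')&=\wh\nu_{k+1}^a+(\lambda_{k+1}^{a\,\intercal}\psi_{k+1}')^+-\wh\nu_k^a-a_k\lambda_k^{a\,\intercal}\psi_k'\qquad(k<K),\\
\wh\delta_K^a(\Psi')&=Y-\wh\nu_K^a-a_K\lambda_K^{a\,\intercal}\psi_K',
\end{align*}
and the weights
\[
\wh\Omega_k^a=\wh G_k^{-1}(a,\bar A_k^*)\,\wh R_k^{-1}(\bar A_k^{**},a),\qquad
\wh\gamma_j^a=\min_{l\le j}|\wh C_l^a|,\qquad
\wh\beta_j^a=(2a_j-1)\,\wh\gamma_j^a\lambda_j^a .
\]
The inverse of $R_k$ is given explicitly in \eqref{eq:Rinv}. The contrasts $\wh C_l$ of the fitted law need not be linear. Our stage $j$ estimating function is
\begin{equation}\label{eq:U}
\wh U_j(O;\Psi')=\sum_{k=j}^K2^{-k}\sum_{a\in\{0,1\}^k}\wh\Omega_k^a\,\wh\beta_j^a\,\wh\delta_k^a(\Psi').
\end{equation}
Let $\wh U$ stack $\wh U_1,\dots,\wh U_K$, and let $U$ be the same function computed at $\wh P=P$.

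The factor $\wh\Omega_k^a$ is an observable substitute for the inverse probability weight of the event $\bar A_k=a$. Products of two centred indicators of this kind are used for a single treatment in \citep{ZT}. The factor $\wh\gamma_j$ discounts histories at which the current or an earlier treatment has a small effect. The factor $2^{-k}$ evaluates the residuals as though every later treatment were assigned by a fair coin. If later treatments were weighted by their actual probabilities, the residuals would sum to the usual pseudo outcome residual of \citep{Robins}.

\begin{theorem}\label{thm:bias}
Let $P\in\M_+$ have contrasts $\lambda_j^\intercal\psi_j$. For every $\wh P\in\M_+$ and every $j$,
\[
\big|E\,\wh U_j(O;\Psi)\big|\le L\eps_2^2 .
\]
\end{theorem}

The constant does not depend on the size of any treatment effect, or on the distribution of the contrasts near zero. The errors $\wh G_k-G_k$ and $\wh R_k-R_k$ do not appear, and they may be of order one while $\eps_2$ is arbitrarily small. The bound therefore does not follow from the usual argument, in which the bias is bounded by products of nuisance errors \citep{DML}.

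\subsection{Modeling Nonadherence}\label{sec:fit}
Any method that returns a law in the model and fits the observed data may supply $\wh P$. A general choice is minimum distance. Let $\widetilde p$ be any estimator of $p$. Since $L^r$ is separable, we may list laws $P^{(1)},P^{(2)},\dots$ whose observed densities are dense among those of $\M$ (for $r=1$) or $\M_+$ (for $r=2$). Take the first whose distance to $\widetilde p$ is within $1/n$ of the infimum. By the triangle inequality,
\begin{equation}\label{eq:proj}
\eps_r\le2\widetilde\eps_r+1/n,
\end{equation}
where $\widetilde\eps_r$ is the corresponding error of $\widetilde p$.

For example, suppose that $O$ has $d_0$ continuous coordinates in the unit cube, that its other coordinates have finite range, and that $\rho$ is uniform. If $p$ is H\"older smooth of order $s>d_0/2$, standard density estimators \citep{GN} give $\eps_2=O_p(n^{-s/(2s+d_0)})=o_p(n^{-1/4})$. If $O$ has finite range, the empirical distribution gives $E\eps_1=O(n^{-1/2})$, so the expected regret in Theorem~\ref{thm:cons} is $O(n^{-1/2})$ uniformly over $\M$. Finally, \eqref{eq:U} does not involve $\wh f_0$, so one may set $\wh f_0=f_0$ when evaluating $\eps_2$. The density of the baseline covariates need not be estimated for G-estimation.

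\subsection{Asymptotic Distribution and Inference}
We use cross-fitting \citep{DML}. Split the sample into a fixed number, at least two, of folds of nearly equal size. For each individual, evaluate \eqref{eq:U} using a law in $\M_+$ fitted on the other folds. Let $\bar U(\Psi')$ be the sample average, and let $\wh\Psi$ solve $\bar U(\wh\Psi)=0$. Given the later parameters, the $j$th block is affine in $\psi_j'$. Hence $\wh\Psi$ is found by solving $K$ linear systems, starting at stage $K$.

\begin{theorem}\label{thm:normal}
Let $P\in\M_+$ be non-exceptional, with contrasts $\lambda_j^\intercal\psi_j$, and let each $E[\lambda_j(H_j)\lambda_j(H_j)^\intercal]$ be nonsingular. Suppose that $\eps_2=o_p(n^{-1/4})$ for each fold. Then $J=-E[\partial U(O;\Psi)/\partial\Psi^\intercal]$ is nonsingular, $\wh\Psi$ exists and is unique with probability tending to one, and
\[
\sqrt n(\wh\Psi-\Psi)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^nU(O_i;\Psi)+o_p(1)\stackrel{d}{\longrightarrow}N(0,\Sigma),\qquad
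\Sigma=J^{-1}E[UU^\intercal](J^{-1})^\intercal .
\]
The empirical sandwich matrix, computed from $\wh U$ at $\wh\Psi$, is consistent for $\Sigma$.
\end{theorem}

Non-exceptionality is also assumed in Theorem~2 of \citep{SWY}. We need no quantitative version of it.

\subsection{Known Adherence and Robustness}
When adherence is known, the same construction applies without reports.

\begin{proposition}\label{prop:known}
Suppose that Conditions~\ref{c:struct} and~\ref{c:rank}(i) hold, and that the contrasts are $\lambda_j^\intercal\psi_j$.
\begin{enumerate}
\item[(a)] Compute \eqref{eq:U} from arbitrary fixed, bounded working functions $\wh G_k^{-1}$, $\wh R_k^{-1}$, $\wh\nu_k$ and $\wh\gamma_j$. Then $E\,\wh U(O;\Psi)=0$ if any two of the collections $(\wh G_k)$, $(\wh R_k)$ and $(\wh\nu_k)$ are correct.
\item[(b)] Suppose that the $g_j$ are known and each $E[\lambda_j\lambda_j^\intercal]$ is nonsingular. Use $\wh\Omega_k^a=G_k^{-1}(a,\bar A_k^*)$, $\wh\gamma_j=1$, and any fixed bounded $\wh\nu_k$. Then $\wh\Psi-\Psi=O_p(n^{-1/2})$. If $C_k(\bar X_k,a)\ne0$ almost surely for all $k$ and $a$, then $\sqrt n(\wh\Psi-\Psi)$ is asymptotically normal with mean zero.
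\end{enumerate}
\end{proposition}

Part (a) is a longitudinal counterpart of the multiple robustness in \citep{ZT}. In part (b), if $g_j$ is free of past true treatments, it is the product of the two probabilities assumed known in Theorem~1 of \citep{SWY}. Unlike that theorem, part (b) needs no model for the expected contrast given the recorded history.

\subsection{Multiple Treatment Alternatives and Dependent Reports}
Identification extends to more treatments, and to reporting errors that persist over time, if the whole sequence of reports is more likely to be right than wrong.

\begin{proposition}\label{prop:multi}
Let each treatment, prescription and report have the same finite number of levels, with contrasts taken against a reference level. Allow $A_j^{**}$ to depend on $(\bar X_j,\bar A_j,\bar A_{j-1}^{**})$, and let $R_k(a,w)$ be the product of the resulting conditional probabilities. If Condition~\ref{c:rank}(ii) is replaced by $R_k(a,a)\ge1/2+c$ for all $k$ and $a$, then the bound in Theorem~\ref{thm:cons}(a) holds, with $\wh d_j$ maximizing $\wh Q_j$.
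\end{proposition}

\section{Analytic Examples}
\subsection{The Weighting of Future Treatments}
Take $K=2$, with $X_1$ constant and $A_1^*=A_1=A_1^{**}$ a fair coin. Let $X_2$ be uniform on $[0,1]$, independently of $A_1$. For an integer $m\ge1$, let $Y$ be binary with mean
\[
\tfrac14+\tfrac14A_1+\tfrac18A_2(1+A_1)X_2^m .
\]
Then $C_2=(1+A_1)X_2^m/8$ and $C_1=1/4+1/\{8(m+1)\}$. We use $\lambda_1=1$ and $\lambda_2=(1+A_1)X_2^m$. Put
\[
D=\begin{pmatrix}1/4&0\\0&3/4\end{pmatrix},\qquad N=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
\]
Under the law $P_t$, the matrix $g_2$ and the stage two reporting matrix are $(D,N)$ when $X_2>t$, and $(DN,I)$ when $X_2\le t$. Disagreements between the two indicators are thus due to misreporting above $t$, and to nonadherence below $t$. Every $P_t$ is non-exceptional and belongs to $\M_+$ with $c=1/12$ and uniform $\rho$.

For $q\in[0,1]$, let $\wh U_1^{(q)}$ be $\wh U_1$ with the factor $2^{-2}$ replaced by $2^{-1}q^{a_2}(1-q)^{1-a_2}$. Our proposal is $q=1/2$. The usual pseudo outcome weights by the treatment probability, which is $q=3/4$ under $P_0$, and $q=5/8$ under $P_t$ below $t$. Inverse probability weighting towards the optimal second rule uses $q=1$.

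\begin{theorem}\label{thm:sharp}
The following statements hold in this example.
\begin{enumerate}
\item[(a)] There is $\kappa>0$ such that, for every $n$, every estimator of $x\mapsto\pr(A_2=A_2^*\mid X_2=x)$ has $L^2$ error at least $n^{-1/(4m+2)}/8$ with probability at least $\kappa$, under some $P_t$.
\item[(b)] If $P=P_0$ and $\wh P=P_t$, then $\eps_2$ is a constant multiple of $t^{m+1/2}$, and
\[
E\,\wh U_1^{(q)}(O;\Psi)=\frac{(2q-1)\,C_1\,t^{m+1}}{128(m+1)} .
\]
For $t=n^{-1/(3m+2)}$, the hypotheses of Theorem~\ref{thm:normal} hold. Yet for every $q\ne1/2$, any solution $\wh\Psi^{(q)}$ of the modified equations satisfies $\sqrt n|\wh\Psi^{(q)}-\Psi|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Already for $m=1$, where the contrast is linear in the covariate, adherence cannot be estimated uniformly faster than $n^{-1/6}$. As $m$ grows, the bias for $q\neq1/2$ approaches first order in $\eps_2$.

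\subsection{A Single Treatment Indicator}
\begin{proposition}\label{prop:both}
For $K=2$ and $c\le1/12$, there are two laws in $\M_+$ with the following property. For every $n$, any estimated regime that ignores the reports, or ignores the prescriptions, has expected regret at least $1/32$ under one of the two laws.
\end{proposition}

Since a report that merely repeats the prescription adds no information, this also shows that Condition~\ref{c:struct}(ii) cannot simply be dropped.

\section{Discussion}
Recording both prescribed and reported treatments can replace knowledge of adherence in optimal DTR estimation. Consistency holds throughout a nonparametric model. Root-$n$ inference requires an accurate fit to the observed data, but no rate of convergence for the adherence or reporting probabilities.

The results have limits. Self-reports that are biased towards the prescription, or that guide later care, violate Condition~\ref{c:struct}. Our constants grow exponentially with $K$. Theorem~\ref{thm:normal} requires overlap and contrasts that are linear in their parameters, and it claims neither efficiency nor uniform validity near exceptional laws. The minimum distance construction shows that suitable fits exist, but we have not studied their computation or the finite-sample behaviour of the estimator.

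\appendix
\section{Proofs of Results}
Throughout, $S_k=R_k\wh R_k^{-1}$ and $T_k=\wh G_k^{-1}G_k$. Both are functions of $\bar x_k$. Since $p_k$ is a marginal of $p$, Jensen's inequality shows that every entry of $p_k-\wh p_k$, and of its integral over $x_{k+1}$, has $L^r$ norm at most $L\eps_r$.

\begin{lemma}\label{lem:key}
Let $P,\wh P\in\M$, $a,b\in\{0,1\}^k$ and $s,s'\in\{0,1\}$.
\begin{enumerate}
\item[(i)] The matrices $R_k$ and $\wh R_k$ are invertible. The entries of their inverses and of $S_k$ are bounded by $(2c)^{-k}$. Moreover, $S_k(a,a)\ge(2c)^k$, and for $k<K$,
\begin{equation}\label{eq:nest}
|S_{k+1}((a,s),(b,s'))|\le\frac{|S_k(a,b)|}{2c},\qquad
|S_{k+1}((a,s),(b,s))|\ge2c\,|S_k(a,b)| .
\end{equation}
The same statements hold with $S_k^{-1}$ in place of $S_k$.
\item[(ii)] We have $\|\mu_k^aS_k(a,b)(f_k^a-\wh f_k^b)\|_1\le L\eps_1$. If $P,\wh P\in\M_+$, then also $\|S_k(a,b)(f_k^a-\wh f_k^b)\|_2\le L\eps_2$.
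\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that
\begin{equation}\label{eq:Rinv}
R_k^{-1}(w,b)=\prod_{l\le k}\frac{w_l-\omega_l(\bar b_{l-1},1-b_l)}{\omega_l(\bar b_l)-\omega_l(\bar b_{l-1},1-b_l)} .
\end{equation}
Multiplying the right side by $R_k(a,w)$ and summing over $w$ replaces each $w_l$ by $\omega_l(\bar a_l)$. The result is $1$ if $a=b$. Otherwise the factor at the first index where $a$ and $b$ differ vanishes. This proves the claim. The same calculation gives
\begin{equation}\label{eq:S}
S_k(a,b)=\prod_{l\le k}\frac{\omega_l(\bar a_l)-\wh\omega_l(\bar b_{l-1},1-b_l)}{\wh\omega_l(\bar b_l)-\wh\omega_l(\bar b_{l-1},1-b_l)} .
\end{equation}
By Condition~\ref{c:rank}(ii), each denominator has absolute value in $[2c,1]$. Each numerator has absolute value at most $1$. When $a_l=b_l$, the numerator in \eqref{eq:S} has the sign of the denominator and absolute value at least $2c$. The bounds follow. For $S_k^{-1}=\wh R_kR_k^{-1}$, exchange the two laws.

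(ii) Let $\Delta$ be the $(a,b)$ entry of $G_k^{-1}(p_k-\wh p_k)\wh R_k^{-1}$, so that $\|\Delta\|_r\le L\eps_r$. By \eqref{eq:factor},
\[
\Delta=\mu_k^aS_k(a,b)f_k^a-(G_k^{-1}\wh G_k)(a,b)\,\wh\mu_k^b\wh f_k^b .
\]
Only $f_k^a$ and $\wh f_k^b$ depend on $x_{k+1}$, and both integrate to one. Therefore
\[
\mu_k^aS_k(a,b)(f_k^a-\wh f_k^b)=\Delta-\wh f_k^b\int\Delta\,d\rho_{k+1}.
\]
The right side has $L^1$ norm at most $2\|\Delta\|_1$. Under Condition~\ref{c:overlap}, it has $L^2$ norm at most $(1+1/c)\|\Delta\|_2$, and $\mu_k^a\ge c^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
(a) Taking $b=a$ in Lemma~\ref{lem:key} gives $\|\mu_k^a(f_k^a-\wh f_k^a)\|_1\le L\eps_1$. We have
\begin{equation}\label{eq:Qrec}
Q_k^a-\wh Q_k^a=\int(f_k^a-\wh f_k^a)\wh V_{k+1}^a\,d\rho_{k+1}+\int f_k^a(V_{k+1}^a-\wh V_{k+1}^a)\,d\rho_{k+1}.
\end{equation}
Here $0\le\wh V_{k+1}^a\le1$. The difference $|V_{k+1}^a-\wh V_{k+1}^a|$ is zero for $k=K$, and is at most $\sum_s|Q_{k+1}^{(a,s)}-\wh Q_{k+1}^{(a,s)}|$ otherwise. Since $\mu_k^af_k^a=\mu_{k+1}^a$, backward induction gives
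\begin{equation}\label{eq:Q1}
\|\mu_k^a(Q_k^a-\wh Q_k^a)\|_1\le L\eps_1 .
\end{equation}
The density of $(\bar X_k,\bar A_k)$ at $\bar A_k=a$ is $\mu_k^a\sum_zG_k(z,a)$. The entries of $G_k$ are nonnegative and sum to one, and $\sum_zG_k^{-1}(a,z)G_k(z,a)=1$. It follows that
\begin{equation}\label{eq:dens}
\text{the density of $H_k$ at $(\bar x_k,\bar a_{k-1})$ lies between $c\mu_k^a$ and $\mu_k^a$.}
\end{equation}
With \eqref{eq:Q1}, this bounds $E|\wh C_k-C_k|$. Next, telescoping along the regime $\wh d$ gives
\[
V(d^{\mathrm{opt}})-V(\wh d)=\sum_kE^{\wh d}\big[V_k(H_k)-Q_k\{H_k,\wh d_k(H_k)\}\big],
\]
where $E^{\wh d}$ denotes expectation when $\wh d$ is followed. Each integrand is at most $2\max_s|Q_k(H_k,s)-\wh Q_k(H_k,s)|$, and the density of $H_k$ under $\wh d$ is at most $\mu_k^a$. Thus \eqref{eq:Q1} also bounds the regret.

(b) A cubic histogram in dimension $d_0$, with bin width $h_n\to0$ and $nh_n^{d_0}\to\infty$, is $L^1$ consistent for every Lebesgue density \citep[Chapter~3]{Devroye}. Use such a histogram within each level of the discrete coordinates, weighted by the empirical frequency of that level. This gives an $L^1$ consistent $\widetilde p$, because finitely many levels carry all but an arbitrarily small probability. The $L^1$ distance does not depend on the dominating measure, so \eqref{eq:proj} applies.

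(c) The identity $\mu_{k+1}^a-\wh\mu_{k+1}^a=\mu_k^a(f_k^a-\wh f_k^a)+(\mu_k^a-\wh\mu_k^a)\wh f_k^a$, together with $\|f_0-\wh f_0\|_1\le\eps_1$, gives $\|\mu_j^a-\wh\mu_j^a\|_1\le L\eps_1$. By \eqref{eq:Q1}, the criterion is then uniformly within $L\eps_1$ of $\sum_a\|\mu_j^a\{C_j^a-C_j^a(\psi')\}\|_1$. This function is continuous on a compact set and, by \eqref{eq:dens}, vanishes exactly at $\psi_j$. Consistency follows.
\end{proof}

The cancellation in Theorem~\ref{thm:bias} rests on the following inequality.

\begin{lemma}\label{lem:tree}
Let $B$ be a real $r\times r$ matrix whose rows and columns sum to zero. Let $\sigma$ be symmetric and nonnegative, with $|B(a,b)|\le\sigma(a,b)^2$ for $a\ne b$. For $u\in\mathbb R^r$, put $[u]=\max_{a,b}\sigma(a,b)|u_a-u_b|$. Then $|u^\intercal Bv|\le r^4[u][v]$ for all $u,v\in\mathbb R^r$.
\end{lemma}

\begin{proof}
Choose a spanning tree of the complete graph on $\{1,\dots,r\}$ with maximal total weight $\sigma$. Every edge $e$ on the tree path from $a$ to $b$ has $\sigma(e)\ge\sigma(a,b)$, since otherwise replacing $e$ by $\{a,b\}$ would increase the weight.

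Deleting a tree edge $e$ splits the vertices into two sides. Let $\chi_e$ be the indicator vector of one side. Up to an additive constant vector, $u=\sum_eu_e\chi_e$, where $u_e$ is the signed difference of $u$ across $e$. The same holds for $v$. Since $B$ annihilates constant vectors on both sides,
\[
u^\intercal Bv=\sum_{e,e'}u_ev_{e'}\,\chi_e^\intercal B\chi_{e'},
\]
and replacing a side by its complement changes only the sign of $\chi_e^\intercal B\chi_{e'}$.

If $e\ne e'$, take the side of $e$ that does not contain $e'$, and the side of $e'$ that does not contain $e$. If $e=e'$, take opposite sides. The two sets are disjoint, and the tree path from any $a$ in the first to any $b$ in the second contains both $e$ and $e'$. For such pairs, $|B(a,b)|\le\sigma(e)\sigma(e')$. Hence $|\chi_e^\intercal B\chi_{e'}|\le r^2\sigma(e)\sigma(e')$. Summing over the fewer than $r^2$ pairs of edges proves the result.
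\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Write $\eps=\eps_2$, and write $h=O(\eps)$ when $\|h\|_2\le L\eps$. We treat each coordinate of $\wh U_j$ separately. All functions below are bounded by $L$, and residuals are evaluated at the true $\Psi$.

\emph{Step 1: first-order bounds.} Lemma~\ref{lem:key} with $b=a$ gives $\wh f_k^a-f_k^a=O(\eps)$, and $\wh f_0-f_0=O(\eps)$ by marginalization. Hence $\wh\mu_k^a-\mu_k^a=O(\eps)$. By \eqref{eq:Qrec} and backward induction, $\wh C_k^a-C_k^a=O(\eps)$ and $e_k^a:=\wh\nu_k^a-\nu_k^a=O(\eps)$. With $e_{K+1}=0$,
\begin{equation}\label{eq:delta}
\wh\delta_k^b=(V_{k+1}^b-Q_k^b)+e_{k+1}^b-e_k^b,\qquad\int f_k^b(V_{k+1}^b-Q_k^b)\,d\rho_{k+1}=0 .
\end{equation}

\emph{Step 2: histories that the fit confuses have similar consequences.} Let $\sigma_k(a,b)$ be the largest of $|S_k(a,b)|$, $|S_k(b,a)|$, $|S_k^{-1}(a,b)|$ and $|S_k^{-1}(b,a)|$. Call a bounded family of functions $(\Theta^a)_{a\in\{0,1\}^k}$ \emph{$k$-flat} if
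\[
\sigma_k(a,b)(\Theta^a-\Theta^b)=O(\eps)\quad\text{for all }a,b .
\]
Sums, products and bounded $O(\eps)$ perturbations of $k$-flat families are $k$-flat. By the first inequality in \eqref{eq:nest}, an $l$-flat family is $k$-flat for every $k\ge l$.

Apply Lemma~\ref{lem:key}(ii), both as stated and with the two laws exchanged. Together with Step~1, this shows that $f_k$ is $k$-flat. Hence $\mu_k$ is $k$-flat.

Next, $V_{K+1}=Y$ is $K$-flat. Suppose that $V_{k+1}$ is $k$-flat. Then $Q_k^a=\int f_k^aV_{k+1}^a\,d\rho_{k+1}$ is $k$-flat by Jensen's inequality, as $\sigma_k$ does not depend on $x_{k+1}$. For $k\ge2$, the second inequality in \eqref{eq:nest} gives
\[
\sigma_{k-1}(a,b)|V_k^a-V_k^b|\le\frac1{2c}\sum_s\sigma_k((a,s),(b,s))\,|Q_k^{(a,s)}-Q_k^{(b,s)}|,
\]
so $V_k$ is $(k-1)$-flat. By induction, $V_{k+1}$ and $Q_k$ are $k$-flat for every $k$. By \eqref{eq:delta}, so is $\wh\delta_k$. Flatness of $Q_l$ also gives
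\begin{equation}\label{eq:gap}
\sigma_l((a,1),(a,0))\,C_l^a=O(\eps),\qquad a\in\{0,1\}^{l-1}.
\end{equation}

Finally, let $a,b\in\{0,1\}^j$ first differ at index $l$. Then $\wh C_l^a=\wh C_l^b$, so the definition of $\wh\gamma_j$ gives $|\wh\beta_j^a|+|\wh\beta_j^b|\le L|\wh C_l^a|$. Also $\sigma_j(a,b)\le L\sigma_l(\bar a_l,\bar b_l)$. By \eqref{eq:gap} and Step~1, $\wh\beta_j$ is $j$-flat. We conclude that
\[
\Xi_k^b:=\mu_k^b\,\wh\beta_j^b\,\wh\delta_k^b\quad\text{is $k$-flat for every }k\ge j .
\]

\emph{Step 3: eliminating $T_k$.} By \eqref{eq:factor},
\begin{equation}\label{eq:EU}
E\,\wh U_j=\sum_{k=j}^K2^{-k}\sum_{a,b}\int T_k(b,a)\,\mu_k^a\,S_k(a,b)\,f_k^a\,\wh\beta_j^b\,\wh\delta_k^b\,d\rho .
\end{equation}
The $(b,a)$ entry of $\wh G_k^{-1}\{\int(p_k-\wh p_k)\,d\rho_{k+1}\}R_k^{-1}$ is $T_k(b,a)\mu_k^a-\wh\mu_k^bS_k^{-1}(b,a)$. With Step~1, this gives
\begin{equation}\label{eq:T}
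T_k(b,a)\mu_k^a-\mu_k^bS_k^{-1}(b,a)=O(\eps).
\end{equation}
By \eqref{eq:delta} and the flatness of $f_k$,
\[
S_k(a,b)\int f_k^a\wh\delta_k^b\,d\rho_{k+1}
=S_k(a,b)\int\big\{(f_k^a-f_k^b)\wh\delta_k^b+f_k^b(e_{k+1}^b-e_k^b)\big\}\,d\rho_{k+1}=O(\eps).
\]
Integrate \eqref{eq:EU} first over $x_{k+1}$. By the last two displays and the Cauchy--Schwarz inequality, replacing $T_k(b,a)\mu_k^a$ by $\mu_k^bS_k^{-1}(b,a)$ changes the result by at most $L\eps^2$. Put $\Gamma_k(a,b)=S_k(a,b)S_k^{-1}(b,a)$, which is the relative gain array of $S_k$ \citep{Bristol}. We have shown that $|E\,\wh U_j-W_1-W_2|\le L\eps^2$, where
\[
W_1=\sum_{k=j}^K2^{-k}\sum_b\int f_k^b\,\Xi_k^b\,d\rho,\qquad
W_2=\sum_{k=j}^K2^{-k}\int\sum_{a,b}f_k^a\,(\Gamma_k-I)(a,b)\,\Xi_k^b\,d\rho .
\]

\emph{Step 4: $W_1=0$.} Let $F_k=2^{-k}\sum_{b\in\{0,1\}^k}\int\mu_k^b\wh\beta_j^be_k^b\,d\rho$ for $j\le k\le K$, and let $F_{K+1}=0$. For $k>j$, the integrand does not depend on $b_k$. By \eqref{eq:delta}, the $k$th term of $W_1$ is therefore $F_{k+1}-F_k$, and $W_1=-F_j$. The integrand of $F_j$ depends on $b_j$ only through the factor $2b_j-1$, so $F_j=0$.

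\emph{Step 5: bounding $W_2$.} The row sums of $\Gamma_k$ are the diagonal entries of $S_kS_k^{-1}$, and its column sums are those of $S_k^{-1}S_k$. Thus $\Gamma_k-I$ has zero row and column sums. Its off-diagonal entries are bounded by $\sigma_k(a,b)^2$. Applying Lemma~\ref{lem:tree} at each $\bar x_{k+1}$, and then the Cauchy--Schwarz inequality, gives
\[
|W_2|\le L\sum_{k=j}^K\big\|[f_k]\big\|_2\,\big\|[\Xi_k]\big\|_2\le L\eps^2,
\]
because $f_k$ and $\Xi_k$ are $k$-flat. This step uses the equal weights: a weight varying with $b$ would have to be included in $\Xi_k^b$, and need not be flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\emph{Step 1: convergence of the estimating function.} By \eqref{eq:dens}, Condition~\ref{c:overlap} and non-exceptionality, $C_l^a\ne0$ $\rho$-almost everywhere for all $l$ and $a$. Let $a,b\in\{0,1\}^l$ differ only in their last coordinate. By \eqref{eq:S}, $|S_l(a,b)|\ge(2c)^{l-1}|\omega_l(a)-\wh\omega_l(a)|$. Hence \eqref{eq:gap} gives, for every $\tau>0$,
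\[
\|\omega_l(a)-\wh\omega_l(a)\|_2\le L\eps_2/\tau+\rho(|C_l^a|\le\tau)^{1/2}.
\]
Letting $n\to\infty$ and then $\tau\to0$ shows that the left side is $o_p(1)$. By \eqref{eq:Rinv}, $\wh R_k^{-1}\to R_k^{-1}$ and $S_k^{-1}\to I$ in $L^2(\rho)$, in probability. Equation~\eqref{eq:T} gives $T_k\to I$, and so $\wh G_k^{-1}=T_kG_k^{-1}\to G_k^{-1}$. Also $\wh\nu_k\to\nu_k$ and $\wh\gamma_j\to\gamma_j$. These functions and the density $p$ are bounded. Therefore $\wh U(\cdot;\Psi)$ and its derivative at $\Psi$, which exists almost surely, converge in $L^2(P)$ to $U(\cdot;\Psi)$ and its derivative, in probability.

Condition on the training data for one fold. The average of $\wh U-U$ over that fold has mean $O_p(\eps_2^2)=o_p(n^{-1/2})$ by Theorem~\ref{thm:bias}, which also gives $EU=0$. Its variance is $o_p(1/n)$. Chebyshev's inequality, applied to each fold, gives
\begin{equation}\label{eq:lin}
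\bar U(\Psi)=\frac1n\sum_{i=1}^nU(O_i;\Psi)+o_p(n^{-1/2}).
\end{equation}
In the same way, $J_n:=-\partial\bar U(\Psi)/\partial\Psi^\intercal\to J$ in probability.

\emph{Step 2: existence and rate.} Since $U_j$ involves only $\psi_j,\dots,\psi_K$, the matrix $J$ is block triangular. By \eqref{eq:factor}, its diagonal blocks are
\[
J_{jj}=2^{-j}\sum_{a\in\{0,1\}^{j-1}}\int\mu_j^a\gamma_j^a\lambda_j^a\lambda_j^{a\,\intercal}\,d\rho .
\]
They are positive definite by \eqref{eq:dens}, because $\gamma_j^a>0$ almost everywhere and $E[\lambda_j\lambda_j^\intercal]$ is nonsingular. The function $\bar U_j$ is affine in $\psi_j'$ with slope $-(J_n)_{jj}$, and is $L$-Lipschitz in the later parameters. With probability tending to one, the solution therefore exists, is unique, and satisfies
\[
|\wh\psi_j-\psi_j|\le\|(J_n)_{jj}^{-1}\|\Big\{|\bar U_j(\Psi)|+L\sum_{k>j}|\wh\psi_k-\psi_k|\Big\}.
\]
Backward induction gives $\wh\Psi-\Psi=O_p(n^{-1/2})$.

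\emph{Step 3: linearization.} For real $u$ and $h$, we have $|(u+h)^+-u^+-h\ind\{u>0\}|\le|h|\ind\{|u|\le|h|\}$. Consequently
\[
|\bar U(\wh\Psi)-\bar U(\Psi)+J_n(\wh\Psi-\Psi)|\le L|\wh\Psi-\Psi|\,\xi_n(L|\wh\Psi-\Psi|),
\]
where $\xi_n(\tau)$ is the sample average of $\sum_{k,a}\ind\{|C_k(\bar X_k,a)|\le\tau\}$. The function $\xi_n$ is nondecreasing. For fixed $\tau$ it converges to its expectation, which tends to zero with $\tau$. Thus $\xi_n(L|\wh\Psi-\Psi|)=o_p(1)$. Combining this with \eqref{eq:lin} gives the stated expansion, and the central limit theorem gives the limit.

Finally, the empirical derivative matrices at $\wh\Psi$ and $\Psi$ differ by at most $L\xi_n(L|\wh\Psi-\Psi|)$. The sample average of $\wh U\wh U^\intercal$ at $\wh\Psi$ converges to $E[UU^\intercal]$ by boundedness, the Lipschitz property and Step~1. The sandwich matrix is therefore consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
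(a) Identities \eqref{eq:delta} and \eqref{eq:EU} hold for arbitrary bounded working functions. If $S_k=T_k=I$ for all $k$, then \eqref{eq:EU} equals $W_1$, and the proof that $W_1=0$ did not use the size of the $e_k$. If one of $S_k$ and $T_k$ is the identity, only terms with $a=b$ remain. These vanish by \eqref{eq:delta} when all $e_k=0$.

(b) For bounded $h$, we have $E[G_k^{-1}(b,\bar A_k^*)h(\bar X_{k+1})]=\int h\,\mu_k^bf_k^b\,d\rho$. Hence $E\,\wh U_j(O;\Psi)=W_1=0$. The function $\wh U$ is now fixed and bounded, so \eqref{eq:lin} holds exactly with $\wh U$ in place of $U$. Steps~2 and~3 of the preceding proof apply with $\gamma_j=1$. Step~2 uses only the diagonal blocks and the Lipschitz property, so it also holds at exceptional laws.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Factorization \eqref{eq:factor} still holds. The proof of Theorem~\ref{thm:cons}(a) used Condition~\ref{c:rank}(ii) only to bound $\wh R_k^{-1}$ above and $|S_k(a,a)|$ below. A stochastic matrix $R$ with diagonal entries at least $1/2+c$ satisfies $\|Rv\|_\infty\ge2c\|v\|_\infty$, as is seen from the row at which $|v|$ is largest. This bounds $\wh R_k^{-1}$.

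Let $v$ be column $a$ of $\wh R_k^{-1}$, so that $\|v\|_\infty\ge\|\wh R_kv\|_\infty=1$. Form $R$ by replacing row $a$ of $\wh R_k$ with row $a$ of $R_k$. Then $Rv$ has entry $S_k(a,a)$ in position $a$ and zeros elsewhere. Hence $|S_k(a,a)|\ge2c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The observed densities under $P_0$ and $P_t$ agree for $x_2>t$. For $x_2\le t$ and a given first treatment, their difference is proportional to $D\{\diag(f_2^a)N-N\diag(f_2^a)\}$. This matrix has zero diagonal, and its off-diagonal entries are nonzero constant multiples of $x_2^m$. Thus $\eps_2^2$ is a constant multiple of $t^{2m+1}$.

(a) The two observed densities have the same support, on which they are bounded below. Their $\chi^2$ divergence is therefore at most $Lt^{2m+1}$. For $t=n^{-1/(2m+1)}$, the divergence between the $n$-fold products is at most $e^L-1$. A bounded $\chi^2$ divergence gives a positive lower bound on the larger error probability of any test between two laws \citep[Theorem~2.2]{Tsybakov}. The adherence functions differ by $1/4$ on $[0,t]$, so their $L^2$ distance is $\sqrt t/4$. Applying the bound to the test that selects the function nearer to the estimate proves (a).

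(b) The laws share their transition densities, so $\wh\nu_k=\nu_k$ and $\wh\gamma_1=C_1$. By \eqref{eq:delta}, all terms with $a=b$ vanish in the reweighted version of \eqref{eq:EU}. The only other nonzero terms have $k=2$, $x_2\le t$, $a_1=b_1$ and $a_2=1-b_2$. On $x_2\le t$ we have $S_2=I\otimes N$ and $T_2=I\otimes N^{-1}$. For these terms,
\[
T_2(b,a)S_2(a,b)=-\tfrac12\cdot\tfrac14,\qquad\int f_2^a\wh\delta_2^b\,d\rho_3=(1-2b_2)\frac{(1+b_1)x_2^m}8 .
\]
Since $\sum_{b_2}q^{b_2}(1-q)^{1-b_2}(1-2b_2)=1-2q$ and $\sum_{b_1}(2b_1-1)(1+b_1)=1$,
\[
E\,\wh U_1^{(q)}(O;\Psi)=-\frac{(1-2q)C_1}{16}\int_0^t\frac{x^m}8\,dx,
\]
which is the stated formula. For $t=n^{-1/(3m+2)}$, we have $t^{m+1/2}=o(n^{-1/4})$ and $\sqrt n\,t^{m+1}\to\infty$. The sample average $\bar U_1^{(q)}(\Psi)$ is within $O_p(n^{-1/2})$ of its mean. By the Lipschitz property, any solution satisfies $|\wh\Psi^{(q)}-\Psi|\ge|\bar U_1^{(q)}(\Psi)|/L$, and the last claim follows.
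\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
Take no covariates. Let $A_1^*=A_1=A_1^{**}$ and $A_2$ be independent fair coins. Given $A_2$, let $A_2^*$ and $A_2^{**}$ independently equal $A_2$ with probability $(1+\theta)/2$. Let $Y$ be binary with mean
\[
\frac12+\frac3{16}(1-A_1)+\frac{A_1(2A_2-1)}{8\theta},\qquad\theta\in\{1/2,1\}.
\]
Both laws are in $\M_+$, with $\rho$ uniform. Since $E[2A_2-1\mid A_2^*]=\theta(2A_2^*-1)$, the law of $(\bar A_2^*,Y)$ does not depend on $\theta$. The same is true of $(\bar A_2^{**},Y)$. However, $C_1=1/(8\theta)-3/16$ equals $1/16$ for one law and $-1/16$ for the other. The estimated first decision has the same distribution under both laws, so it is wrong with probability at least $1/2$ under one of them. A wrong first decision has regret at least $1/16$.
\end{proof}

\end{document}
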